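# Continuous Affine Minorants in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite-dimensional theorem of Blair replaces convex constraints having positive Lagrange multipliers by affine minorants. We ask on which infinite-dimensional domains continuous data always admit continuous minorants. For closed convex sets in reflexive Banach spaces, and for compact metrizable convex sets in locally convex spaces, this happens exactly when every lower semicontinuous affine function on the set is continuous. In every non-reflexive Banach space there is a closed convex set for which this condition is not necessary. For general compact convex sets we give an exact interpolation criterion.

&nbsp;

Throughout, $S$ is a non-empty convex set in a real Hausdorff locally convex space. Functions on $S$ are real-valued, and continuity and semicontinuity are relative to $S$. Suppose that convex functions $f,g_1,\dots,g_k$ and multipliers $\lambda_i>0$ satisfy

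$$f+\sum\lambda_i g_i\ge L\quad\text{on }S. \tag{1}$$

We look for affine functions $h_i$ on $S$ with

$$h_i\le g_i\quad(1\le i\le k),\qquad f+\sum\lambda_i h_i\ge L\quad\text{on }S. \tag{2}$$

Blair [5, theorem 3], improving on Duffin and Jeroslow, proves that they exist when $S=\mathbb R^n$. He closes by remarking that any convex $S\subset\mathbb R^n$ will do. In $\mathbb R^n$ the $h_i$ are automatically continuous. Say that $S$ has the *minorant property* if (2) has a continuous solution whenever (1) holds with continuous $f,g_1,\dots,g_k$. Which sets have this property? Continuity on $S$ is all we can ask for: if $k=1$, $\lambda_1=1$, $L=0$ and $g_1=-f$, then $h_1=g_1$, which need not have a continuous affine extension to the whole space.

The usual sufficient conditions come from Fenchel duality. They ask that $S$ have interior [11], or that $S$ be closed in a Banach space and $S-S$ span a closed subspace [3]; see [13] for general forms. No infinite-dimensional compact set satisfies them. We have not found a necessary and sufficient condition in the literature. (Edwards' separation theorem for Choquet simplices [6] treats a convex function lying below a concave one. Our problem has the opposite order.) Theorems 2 and 3 give necessary and sufficient conditions under compactness assumptions, and Theorem 4 shows that Theorem 2 cannot be extended to all closed convex sets of any non-reflexive Banach space.

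On a closed convex set an affine function has convex level sets, so it is semicontinuous or continuous exactly when it is weakly so. For weakly compact convex $C$, let $A(C)$ be the Banach space of continuous affine functions on $C$ with the supremum norm. We need two standard facts.

**Lemma:** Let $v$ be a lower semicontinuous affine function on a convex set $C$.

(i) If $C$ is weakly compact, or is closed and bounded in a Banach space, then $v$ is bounded.

(ii) If $C$ is weakly compact, then $v$ is the pointwise limit of an increasing net of restrictions to $C$ of continuous affine functions on the whole space. In particular, by Dini's theorem, such restrictions are dense in $A(C)$.

**Proof:** Part (ii) is [2, cor. I.1.4]. In (i), $v$ has a closed convex epigraph, so it dominates a continuous affine function on the whole space and is bounded below. We may assume $v\ge0$. Suppose $v(x_n)\ge4^n$ for all $n$. The decreasing sets $\sum_{n\le N}2^{-n}x_n+2^{-N}C$ have a common point $x\in C$, by compactness or completeness. Then $v(x)\ge2^{-N}v(x_N)\ge2^N$ for every $N$, which is impossible. Q.E.D.

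Our starting point is a semicontinuous sandwich theorem. It is a real-valued form of a theorem of Keimel on cones [9, theorem 8.2], which rests on work of Roth; see also [7, section 8.1]. We claim no novelty for it or for the envelope argument. We give a proof that begins with Blair's method.

**Theorem 1:** Let $q\le p$ on $S$, with $q$ concave and $p$ convex. There is an affine $h$ with $q\le h\le p$. If $p$ is upper semicontinuous, some such $h$ is upper semicontinuous. If $q$ is lower semicontinuous, some such $h$ is lower semicontinuous.

**Proof:** For finite $F\subset S$, consider the inequalities $q(y)\le a(y)\le p(y)$, $y\in F$, in an unknown affine function $a$ on the span of $F$. If they had no solution, linear programming duality would give $V_y,W_y\ge0$ with

$$\sum V_y=\sum W_y=1,\qquad \sum V_yy=\sum W_yy,\qquad \sum W_yp(y)<\sum V_yq(y).$$

Then $p<q$ at the point $\sum V_yy$, a contradiction. So any finitely many of the closed conditions $h(tx+(1-t)y)=th(x)+(1-t)h(y)$ can be met in the compact space $\prod_{x\in S}[q(x),p(x)]$. Hence all can be met at once.

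Suppose $p$ is upper semicontinuous. The pointwise supremum of a chain of affine functions between $q$ and $p$ is affine, so there is a maximal such function $h$. Let $\bar h$ be its least upper semicontinuous majorant. Then $h\le\bar h\le p$. Also $\bar h$ is concave, because its hypograph is the closure in $S\times\mathbb R$ of the hypograph of $h$. By the first part there is an affine $h'$ with $\bar h\le h'\le p$. Maximality gives $h=\bar h=h'$. The last assertion follows by changing signs. Q.E.D.

We can solve (2) one constraint at a time. Having found $h_1,\dots,h_{i-1}$, choose $h_i$ between

$$q=\frac1{\lambda_i}\Big(L-f-\sum_{j<i}\lambda_jh_j-\sum_{j>i}\lambda_jg_j\Big)\quad\text{and}\quad p=g_i .$$

Conversely, every pair $q\le p$ arises in this way with $k=1$. Thus *$S$ has the minorant property if and only if there is a continuous affine function between every continuous concave $q$ and continuous convex $p\ge q$.*

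**Corollary:** If every lower semicontinuous affine function on $S$ is continuous, then $S$ has the minorant property. Indeed, (1) then gives a continuous solution of (2) for arbitrary convex $f$ and upper semicontinuous convex $g_i$. This applies to every centrally symmetric $S$.

**Proof:** Theorem 1 gives upper semicontinuous $h_i$, and the hypothesis applies to $-h_i$. If $S$ is symmetric about $c$ and $v$ is affine, then $-v(x)=v(2c-x)-2v(c)$. So $-v$ is lower semicontinuous whenever $v$ is. Q.E.D.

Our main result is a converse: one discontinuous semicontinuous affine function produces a counterexample with continuous data. Translate $S$ so that $0\in S$, and assume

(H) $S$ is closed, and for some continuous seminorm $\rho$ the set $K=\{x\in S\mid\rho(x)\le1\}$ is weakly compact and weakly sequentially compact.

By the Eberlein–Šmulian theorem, (H) holds for every closed convex set in a reflexive Banach space, with $\rho$ the norm. With $\rho=0$ it holds for weakly compact convex sets in Banach spaces and for compact metrizable convex sets.

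**Theorem 2:** Under (H) the following are equivalent.

(a) $S$ has the minorant property.

(b) Every lower semicontinuous affine function on $S$ is continuous.

(c) If $b_n\in A(K)$, $b_n\ge0$, and $\sum b_n$ is bounded on $K$, then $\|b_n\|\to0$.

**Proof:** Put $R(x)=\max(1,\rho(x))$. An affine function $b$ on $K$ has a unique affine extension to $S$, which satisfies

$$b(x)=r\,b(x/r)-(r-1)\,b(0)\qquad(r\ge R(x)). \tag{3}$$

Using a fixed $r$ on the relatively open set $\{R<r\}$, we see that the extension is continuous if $b\in A(K)$.

The corollary shows that (b) implies (a). Suppose (b) fails for $v$. By (3), $v$ is discontinuous on $K$. By the lemma, $v$ is bounded on $K$ and is the limit of an increasing net $a_\alpha\in A(K)$. The convergence is not uniform, so there is a $\delta>0$ with $\sup_K(v-a_\alpha)>\delta$ for all $\alpha$. We can therefore select $a_1\le a_2\le\cdots$ from the net with $\|a_{n+1}-a_n\|>\delta$. These differences violate (c). So (c) implies (b).

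It remains to show that (a) implies (c). Let $b_n$ violate (c). We first normalize the sequence, starting with the blocking argument of James [8]. The numbers $\sigma_N=\sup_K\sum_{n\ge N}b_n$ decrease to a positive limit. After dropping finitely many terms and scaling, we have $\sigma_1=1$ and $\sigma_N>0.9$ for all $N$. Replacing the $b_n$ by sums over suitable consecutive finite blocks, we obtain $\sum b_n\le1$ on $K$ and points $x_n\in K$ with $b_n(x_n)>0.9$.

The set $\{(b_n(x))_n\mid x\in K\}$ is bounded and convex in $\ell_1$. It is compact for coordinatewise convergence, hence norm closed. By the Bishop–Phelps theorem [4], the functionals attaining their supremum on it are dense in $\ell_\infty$. So there are $c_n\in[0.9,1.1]$ such that $\sum c_nb_n$ attains a maximum $m\in(0,1.1]$ on $K$, say at $z$. Replace $b_n$ by $c_nb_n/m$. Since $0.81/1.1>2/3$, we now have

$$b_n\ge0\ \text{ and }\ \sum b_n\le1\ \text{ on }K,\qquad \sum b_n(z)=1,\qquad b_n(x_n)>\tfrac23 . \tag{4}$$

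Take a weakly convergent subsequence of $(x_n)$, and let $I$ consist of every second index of this subsequence. Extend the $b_n$ to $S$ and define

$$\tilde b_n=\min\{b_n,\ b_n(z)+2^{-n}\},\qquad q=\sum_{n\in I}\tilde b_n,\qquad p=R-\sum_{n\notin I}\tilde b_n .$$

On $\{R<r\}$, (3) gives $-(r-1)b_n(0)\le\tilde b_n\le b_n(z)+2^{-n}$, so both series converge uniformly there. Hence $q$ is continuous and concave on $S$, and $p$ is continuous and convex. By (3) and (4), $\sum b_n\le R$ on $S$. Thus $q\le p$, with equality at $z$.

Let $h$ be any affine function between $q$ and $p$. Then $h(z)=q(z)=p(z)$. For $x\in K$ and $0<t\le1$,

$$h(x)-h(z)\ \ge\ \frac{q(z+t(x-z))-q(z)}t\ =\ \sum_{n\in I}\min\Big\{b_n(x)-b_n(z),\ \frac{2^{-n}}t\Big\}.$$

The $n$th term is at most $b_n(x)+b_n(z)$ in absolute value, so we may let $t\to0$ term by term. The same computation applies to $p$, since $R=1$ on $K$. We obtain

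$$\sum_{n\in I}b_n(x)\ \le\ h(x)\ \le\ 1-\sum_{n\notin I}b_n(x)\qquad(x\in K).$$

Therefore $h(x_n)>2/3$ for $n\in I$, and $h(x_n)<1/3$ for $n\notin I$. By the choice of $I$, $h$ is not weakly continuous, and so it is not continuous. Q.E.D.

For example, the compact sets $\{x\mid0\le x_n\le1/n\text{ for all }n\}$ and $\{x\mid\sum n|x_n|\le1\}$ in $\ell_2$ are centrally symmetric, so both have the minorant property. Their intersection does not, because $\sum nx_n$ is lower semicontinuous on it and discontinuous at $0$.

Theorem 2 also settles the question for the divergence balls used in robust optimization. Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and convex, with $\phi(1)=0$ and $\phi(t)/t\to\infty$ as $t\to\infty$. Put $\psi(s)=\max_{t\ge0}(st-\phi(t))$.

**Corollary:** For $\epsilon>0$, the set

$$S=\Big\{x\in L^1[0,1]\ \Big|\ x\ge0,\ \int x=1,\ \int\phi(x)\le\epsilon\Big\}$$

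has the minorant property if and only if $\psi(2s)/\psi(s)$ is bounded as $s\to\infty$. In particular, $\chi^2$ balls ($\psi(s)=s+s^2/4$ for $s\ge0$) have it, and Kullback–Leibler balls ($\psi(s)=e^s-1$) do not.

**Proof:** $S$ is closed, convex and uniformly integrable, hence weakly compact. So Theorem 2 applies with $K=S$. Note that $\psi(0)=0$ and $\psi(s)\ge s$. Let $L_\psi$ be the Orlicz space with norm $\|y\|_\psi=\inf\{M>0\mid\int\psi(|y|/M)\le1\}$. For bounded measurable $y$ put $\hat y(x)=\int xy$. By the lemma these functions are dense in $A(S)$. We claim that for some $\theta>0$,

$$\tfrac\theta4\|y\|_\psi\le\|\hat y\|\le(1+\epsilon)\|y\|_\psi . \tag{5}$$

The second inequality follows from Young's inequality $st\le\phi(t)+\psi(s)$. For the first, choose $0<\theta<1/\psi(1)$ so small that

$$\theta(1+\phi(0))+\phi(c)\le\epsilon\quad\text{whenever}\quad1-\theta\psi(1)\le c\le(1-\theta)^{-1}.$$

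Let $w\ge0$ be bounded and measurable, and put $t=\theta/(1+\int\phi(w))$. Young's inequality gives $t\int w\le\theta\psi(1)$. Given a measurable set $E$, choose the constant $c$ so that $x=t\,w1_E+(1-t)c$ has integral $1$. Then $c$ lies in the range above, and convexity of $\phi$ shows that $x\in S$. Since $1\in S$ and $0\le(1-t)c\le1$, we get $t|\int_Ewy|\le2\|\hat y\|$. Taking $E=\{y>0\}$ and $E=\{y<0\}$ gives

$$\int w|y|\le M\Big(1+\int\phi(w)\Big),\qquad M=4\|\hat y\|/\theta .$$

For $y\ne0$ this forces $M>0$. Now let $w$ be the right derivative of $\psi$ at $|y|/M$. Then $\psi(|y|/M)=w|y|/M-\phi(w)$, which has integral at most $1$. This proves (5). So $A(S)$ is isomorphic to a subspace of $L_\psi$.

Suppose $\psi(2s)/\psi(s)$ is bounded at infinity. Then $\psi(|y|)$ is integrable for every $y\in L_\psi$. By monotone and dominated convergence, every norm-bounded increasing sequence in $L_\psi$ converges in norm. A Banach lattice with this property contains no copy of $c_0$ [10, theorem 1.c.4]. In a Banach space without $c_0$, a series $\sum b_n$ converges if all the sums $\sum_{n\le N}\pm b_n$ are uniformly bounded (Bessaga and Pełczyński; see [1, theorem 2.4.11]). This gives (c).

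Otherwise, choose $s_n\ge1$ with $\psi(2s_n)>2^n\psi(s_n)$, and disjoint sets $E_n$ of measure $2^{-n}/\psi(s_n)$. Put $y_n=s_n1_{E_n}$. Then $\hat y_n\ge0$, and Young's inequality gives $\sum\hat y_n\le1+\epsilon$ on $S$. But $\|y_n\|_\psi\ge1/2$, so (c) fails by (5). Q.E.D.

For compact sets which need not be sequentially compact, the exact condition is an interpolation property.

**Theorem 3:** A compact convex $S$ has the minorant property if and only if the following holds. Whenever

$$a_1\le a_2\le\cdots\le a_2'\le a_1'$$

in $A(S)$, and $a_n'(z)-a_n(z)\to0$ at some point $z\in S$, there is an $h\in A(S)$ with $a_n\le h\le a_n'$ for all $n$.

**Proof:** Assume the interpolation condition. Let $q\le p$ be continuous, with $q$ concave and $p$ convex. Lowering $p$ by a constant, we may assume $p(z)=q(z)$ for some $z$. Theorem 1 gives an upper semicontinuous affine $u$ with $q\le u\le p$. Applied again, it gives a lower semicontinuous affine $v$ with $q\le v\le u$.

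Take a net $a_\alpha\uparrow v$ from the lemma. For each $n$ the open sets $\{a_\alpha>q-1/n\}$ increase and cover $S$, so one of them equals $S$. This gives an increasing sequence $a_n\in A(S)$ with $q-1/n<a_n\le v$. Likewise there is a decreasing sequence with $u\le a_n'<p+1/n$. Then $0\le a_n'(z)-a_n(z)<2/n$, and the interpolating $h$ lies between $q$ and $p$.

Conversely, assume the minorant property and let $a_n,a_n',z$ be given. Let $\gamma$ be the common limit at $z$, and put

$$\eta_n=\gamma-a_n(z)+2^{-n},\qquad q=\inf_n(a_n+\eta_n).$$

Here $\eta_n>0$ and $\eta_n\to0$. Because the $a_n$ increase, $q$ is within $\eta_N$ of $\min_{n\le N}(a_n+\eta_n)$. So $q$ is continuous and concave. Also $q\le\lim a_n$ and $q(z)=\gamma$. The symmetric construction gives a continuous convex $p\ge\lim a_n'$ with $p(z)=\gamma$.

Take $h\in A(S)$ between $q$ and $p$. Then $h(z)=\gamma$, and for $x\in S$ and $0<t\le1$,

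$$h(x)-\gamma\ \ge\ \frac{q(z+t(x-z))-\gamma}t\ =\ \inf_n\Big(a_n(x)-a_n(z)+\frac{2^{-n}}t\Big).$$

Fix $N$. The terms with $n\ge N$ are at least $a_N(x)-\gamma$, and the others tend to $+\infty$ as $t\to0$. So $h\ge a_N$. In the same way $h\le a_N'$. Q.E.D.

A compact Hausdorff space is an *F-space* if disjoint open $F_\sigma$ subsets have disjoint closures.

**Corollary:** Let $S$ be the set of Radon probability measures on a non-empty compact Hausdorff space $\Omega$, with the weak\* topology. Then $S$ has the minorant property if and only if $\Omega$ is an F-space.

**Proof:** Integration identifies $C(\Omega)$ with $A(S)$. Seever [12] proved that if $\Omega$ is an F-space and $a_n\le a_m'$ in $C(\Omega)$ for all $n,m$, then some continuous function lies between the two sequences. So Theorem 3 applies.

Conversely, assume the minorant property and let $U,V$ be disjoint non-empty open $F_\sigma$ sets. Take continuous $a_n\uparrow1_U$ and $a_n'\downarrow1-1_V$, and let $z$ be a point mass in $U$. Theorem 3 gives a continuous function equal to $1$ on $U$ and $0$ on $V$. Q.E.D.

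The Stone–Čech compactification $\beta\mathbb N$ is an F-space. On its probability measures, the affine function $\mu\mapsto\mu(\mathbb N)$ is lower semicontinuous and discontinuous. So sequential compactness cannot be omitted from (H). Our last result shows that the reflexive case of Theorem 2 is also sharp.

**Theorem 4:** A Banach space $X$ is reflexive if and only if (a) and (b) are equivalent for every non-empty closed convex $S\subset X$. Every non-reflexive $X$ contains a closed bounded convex set satisfying (a) but not (b).

**Proof:** By Theorem 2 we need only construct the set. We arrange that a single number measures the discontinuity of a bounded affine function, so that opposite discontinuities can be cancelled.

Fix $e\in X^*$ of norm one. The set $\{x\mid e(x)=1,\ \|x\|\le2\}$ is bounded and bounded away from $0$. It is not relatively weakly compact, since it contains a translate of a ball of the non-reflexive space $\ker e$. A set with these three properties contains a basic sequence (Kadec and Pełczyński; see [1, theorem 1.5.6]). Write this sequence as $u_1,y_1,u_2,y_2,\dots$, and put $d_n=2^{-n}y_n$. Let $w_1,w_2,\dots$ list all the finite sums $\sum_{n=1}^N\pm(d_{n+1}-d_n)$. The points $0$, $d_n$ and $w_j$ lie in the compact convex set $Q=\{\sum t_nd_n\mid|t_n|\le2\}$.

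Let $S$ consist of all points

$$x=\sum\alpha_nd_n+\sum\beta_ju_j+\sum\gamma_j(u_j+w_j), \tag{6}$$

where the coefficients are non-negative and their total is at most $1$. This set is bounded and convex.

Suppose $x^i\in S$ and $x^i\to x$, and choose coefficients $\alpha^i,\beta^i,\gamma^i$ for $x^i$. Each $x^i$ is the sum of $\sum_j(\beta_j^i+\gamma_j^i)u_j$ and a point of $Q$. Pass to a subsequence along which these points of $Q$ converge, the coefficients converge coordinatewise to $\alpha,\beta,\gamma$, and

$$\sum_n\alpha_n^i\to\sum_n\alpha_n+\delta\qquad\text{for some }\delta\ge0.$$

Then $\sum_j(\beta_j^i+\gamma_j^i)u_j$ converges in norm. Since $(u_j)$ is basic, its limit is $\sum_j(\beta_j+\gamma_j)u_j$. Applying $e$ gives $\sum_j(\beta_j^i+\gamma_j^i)\to\sum_j(\beta_j+\gamma_j)$. The coefficients are non-negative, so $\beta^i\to\beta$ and $\gamma^i\to\gamma$ in $\ell_1$. Also $\sum\alpha_n^id_n\to\sum\alpha_nd_n$, because $\sum\|d_n\|<\infty$. Hence $x$ satisfies (6) with the limiting coefficients, and $S$ is closed.

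Let $h$ be a bounded affine function on $S$, and suppose first that $h(0)=0$. Then $h$ extends linearly to the span of $S$. It may be applied to (6) term by term, because a tail with total coefficient $t$ lies in $tS$. We have

$$|h(w_j)|=|h(u_j+w_j)-h(u_j)|\le2\sup_S|h|\qquad\text{for all }j.$$

Choosing the signs in $w_j$ suitably gives $\sum|h(d_{n+1})-h(d_n)|<\infty$. So for every bounded affine $h$ the limit

$$\tau(h)=\lim_n h(d_n)-h(0)$$

exists, and it is linear in $h$.

Write $h(d_n)-h(0)$ as $\tau(h)$ plus a null sequence. Along the subsequence above, termwise evaluation of (6) then gives

$$h(x^i)\to h(x)+\delta\,\tau(h).$$

Every convergent sequence in $S$ has such a subsequence, so $h$ is lower semicontinuous if $\tau(h)\ge0$. The converse holds because $d_n\to0$. Likewise $h$ is upper semicontinuous exactly when $\tau(h)\le0$.

Now let $q\le p$ be continuous, with $q$ concave and $p$ convex. Theorem 1 gives a lower semicontinuous affine function between them, and also an upper semicontinuous one. Both are bounded, by the lemma. Some convex combination of the two has $\tau=0$, so it is continuous, and it still lies between $q$ and $p$. Thus (a) holds.

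Finally, let $s_N(x)$ be the sum of the coefficients of $d_1,\dots,d_N$ in the expansion of $x$ in the basic sequence $u_1,d_1,u_2,d_2,\dots$. Then $s_N(u_j)=0$ and $|s_N(w_j)|\le1$, and for each $j$ we have $s_N(w_j)=0$ when $N$ is large. So $s_N(x)\to\sum\alpha_n$ for every representation (6). Hence $v(x)=\sum\alpha_n$ is a well-defined bounded affine function on $S$. Since $\tau(v)=1$, it is lower semicontinuous and discontinuous, and (b) fails. Q.E.D.

## REFERENCES

1. Albiac, F. and Kalton, N.J. *Topics in Banach Space Theory.* Springer, 2006.
2. Alfsen, E.M. *Compact Convex Sets and Boundary Integrals.* Springer-Verlag, 1971.
3. Attouch, H. and Brezis, H. "Duality for the Sum of Convex Functions in General Banach Spaces." *Aspects of Mathematics and Its Applications*, North-Holland, 1986, pp. 125–133.
4. Bishop, E. and Phelps, R.R. "The Support Functionals of a Convex Set." *Proceedings of Symposia in Pure Mathematics*, 7 (1963), pp. 27–35.
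5. Blair, C.E. "Convex Optimization and Lagrange Multipliers." Faculty Working Paper 407, University of Illinois at Urbana-Champaign, 1977.
6. Edwards, D.A. "Séparation des fonctions réelles définies sur un simplexe de Choquet." *Comptes Rendus de l'Académie des Sciences, Paris*, 261 (1965), pp. 2798–2800.
7. Goubault-Larrecq, J. "Semitopological Barycentric Algebras." arXiv:2512.12865.
8. James, R.C. "Uniformly Non-Square Banach Spaces." *Annals of Mathematics*, 80 (1964), pp. 542–550.
9. Keimel, K. "Topological Cones: Functional Analysis in a $T_0$-Setting." *Semigroup Forum*, 77 (2008), pp. 109–142.
10. Lindenstrauss, J. and Tzafriri, L. *Classical Banach Spaces II.* Springer-Verlag, 1979.
11. Rockafellar, R.T. "Extension of Fenchel's Duality Theorem for Convex Functions." *Duke Mathematical Journal*, 33 (1966), pp. 81–89.
12. Seever, G.L. "Measures on F-Spaces." *Transactions of the American Mathematical Society*, 133 (1968), pp. 267–280.
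13. Simons, S. "The Asymmetric Sandwich Theorem." arXiv:1108.5604.
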